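\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\newcommand{\sect}[2]{\bigskip\noindent #1.\ \ \underline{#2}.\par\nopagebreak\medskip}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\wt}{\widetilde}
\newcommand{\ox}{\overline x}
\begin{document}

\begin{center}
\large
FILTERING A FINITE MARKOV CHAIN IN WHITE NOISE
\medskip

WITHOUT A CHANGE OF MEASURE
\normalsize
\bigskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

Zakai \cite{Z65} showed that when a finite-state Markov chain is observed in independent,
nondegenerate white noise, its conditional distribution is the normalized solution of a linear
It\^o equation. This note proves that result by applying the product rule to the inverse of the
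fundamental matrix of the equation. No limit of sampled observations, change of measure, Bayes
formula or martingale representation is needed. Section~VII compares the proof with earlier ones
and says what is borrowed from them.

\sect{I}{The problem and the result}

The signal $x(t)$ is a right-continuous Markov chain with real states $a_1,\dots,a_K$ and an
arbitrary initial distribution $p(0)$. Its generator $Q$ has entries $Q_{ij}=\nu_{ij}\ge0$ for
$i\ne j$ and $Q_{ii}=-\nu_i=-\sum_{j\ne i}\nu_{ij}$. We observe
\[
 dy=x\,dt+\beta\,dw,\qquad y(0)=0,
\]
where $w$ is a standard Brownian motion independent of $x$. Here $\beta$ is a nonzero constant
or, more generally, a nonrandom continuous function of $t$ with no zeros. Let $\F_t$ be the usual
augmented filtration of $(x,w)$, and let $\Y_t$ be generated by $y(s)$, $s\le t$, and the null
sets. We want the row vector $p(t)$ with entries
\[
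 p_j(t)={\rm Prob}\{x(t)=a_j\mid \Y_t\}.
\]
Write $D={\rm diag}(a_1,\dots,a_K)$, and let $\one$ be the column of ones.

\medskip\noindent
\underline{Theorem}. {\it The equation
\begin{equation}\label{zakai}
 d\psi=\psi Q\,dt+\beta^{-2}\,\psi D\,dy,\qquad \psi(0)=p(0),
\end{equation}
for a row vector $\psi$ has a unique solution. Put $\phi=\psi\one=\sum_j\psi_j$.

{\rm(a)} Almost surely $\phi(t)>0$ for all $t$. For each $t$, almost surely
$p(t)=\psi(t)/\phi(t)$.

{\rm(b)} Let $\wt x$ be a copy of $x$ independent of $(x,w)$. For each $t$, almost surely
\[
 \psi_j(t)=E\big\{\Lambda(t)\,1_{\{\wt x(t)=a_j\}}\,\big|\,\Y_t\big\},\qquad
 \Lambda(t)=\exp\Big[\int_0^t\frac{\wt x}{\beta^{2}}\,dy-\int_0^t\frac{\wt x^{\,2}}{2\beta^{2}}\,ds\Big].
\]

{\rm(c)} The continuous version $p=\psi/\phi$ satisfies Wonham's equation
\begin{equation}\label{wonham}
 dp=pQ\,dt+\beta^{-2}\,p\,(D-\ox I)\,(dy-\ox\,dt),\qquad \ox=\sum_j a_jp_j .
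\end{equation}}

These statements correspond to equations (3), (5), (8) and (11) of \cite{Z65}. Besides It\^o's
formula, with $(dy)^2=\beta^2dt$, we use three textbook facts.

\begin{itemize}
\item[(A)] The integral of a locally bounded predictable process against a martingale is a local
martingale. A local martingale whose modulus has an integrable supremum on each bounded interval
is a martingale \cite{Protter}.

\item[(B)] Consider a linear system $dX=AX\,dt+BX\,dw$ with $X(0)$ nonrandom, where $A$ and $B$
are progressively measurable and bounded by a constant on each bounded interval. It has a unique
solution. The solution is continuous, is the limit of its Picard iterates, and satisfies
$E\sup_{s\le t}|X(s)|^2<\infty$ \cite[Ch.~2]{Krylov}. Since $x$ is bounded, this also applies with
$dy$ in place of $dw$.

\item[(C)] If $\xi$ is integrable and $E\{\xi\exp[\ii\sum_k c_k\,y(t_k)]\}=0$ for all finite
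choices of real $c_k$ and of $t_k\le t$, then $E\{\xi\mid\Y_t\}=0$. This is the uniqueness of
Fourier transforms of finite signed measures, followed by a monotone class argument.
\end{itemize}

\sect{II}{The proportionality of $p(t)$ and $\psi(t)$}

Let $e(t)$ be the row vector with entries $1_{\{x(t)=a_j\}}$, so that $p(t)=E\{e(t)\mid\Y_t\}$.
Then
\begin{equation}\label{chain}
 eD=x\,e,\qquad de=eQ\,dt+dm,
\end{equation}
where the second equation defines a process $m$ of finite variation with $m(0)=0$. It is a
martingale because $E\{e(t+h)\mid\F_t\}=e(t)\exp(hQ)$.

Define $K\times K$ matrices $\Phi$ and $V$ by $\Phi(0)=V(0)=I$ and
\[
 d\Phi=\Phi\,(Q\,dt+\beta^{-2}D\,dy),\qquad
 dV=-(Q\,dt+\beta^{-2}D\,dy-\beta^{-2}D^2dt)\,V .
\]
By (B), $\psi=p(0)\Phi$ is the unique solution of (\ref{zakai}). Both $\Phi(t)$ and $V(t)$ are
$\Y_t$-measurable, since their Picard iterates involve only integrals against $dt$ and $dy$, which
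are limits in probability of Riemann sums. As $d\Phi\,dV=-\beta^{-2}\Phi D^2V\,dt$, the product
rule gives $d(\Phi V)=0$. Hence $V=\Phi^{-1}$.

Thus $p(t)$ is a multiple of $\psi(t)$ as soon as $p(t)V(t)$ is a multiple of the fixed vector
$p(0)$. We prove the latter.

\medskip\noindent
Proof of (a): Put $N=eV$. There is no cross term in $dN$, because $e$ has finite variation and $V$
is continuous. By (\ref{chain}) the terms containing $Q$ cancel, leaving
\begin{equation}\label{N}
 dN=dm\,V-\beta^{-2}xN\,(dy-x\,dt).
\end{equation}
Here $dy-x\,dt=\beta\,dw$. For a real nonrandom step function $f$ put
\[
 Z(t)=\exp\Big[\ii\int_0^t f\,dy+\frac12\int_0^t\beta^2f^2\,ds\Big],
 \qquad\mbox{so that}\qquad dZ=\ii fZ\,(x\,dt+\beta\,dw).
\]
In $d(ZN)$ the drift $\ii fxZN\,dt$ of $N\,dZ$ cancels the cross term $dZ\,dN=-\ii fxZN\,dt$.
What remains is
\[
 d(ZN)=Z\,dm\,V+(\ii\beta f-x/\beta)\,ZN\,dw .
\]
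On a bounded interval $|ZN|$ is at most a constant times $\sup|V|$. So $ZN$ is a martingale by (A)
and (B), and
\begin{equation}\label{key}
 E\{Z(t)N(t)\}=p(0)\qquad\mbox{for every }f.
\end{equation}

Fix $t$ and let $\rho=N(t)\one$. Since $p(0)\one=1$, equation (\ref{key}) gives
$E\{Z(t)\rho\}=1$, and therefore
\[
 E\big\{Z(t)\,[\,N(t)-\rho\,p(0)\,]\big\}=0 .
\]
For $f=\sum_kc_k1_{[0,t_k]}$ with $t_k\le t$, the variable $Z(t)$ is a positive constant times
$\exp[\ii\sum_kc_k\,y(t_k)]$. By (C), with $c=E\{\rho\mid\Y_t\}$,
\[
 p(t)V(t)=E\{N(t)\mid\Y_t\}=c\,p(0).
\]
Multiplying on the right by $\Phi(t)$ gives $p(t)=c\,\psi(t)$. Summing the entries gives
$1=c\,\phi(t)$. Hence $p(t)=\psi(t)/\phi(t)$ almost surely.

In particular, almost surely $\sum_j|\psi_j|=|\phi|$ at all rational times, and by continuity at
all times. The vector $\psi=p(0)\Phi$ never vanishes, since $\Phi$ is invertible. So the continuous
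process $\phi$ never vanishes, and it is positive because $\phi(0)=1$. This proves (a).

\sect{III}{$\psi(t)$ as an average over signal paths}

\noindent
Proof of (b): Adjoin the past of $\wt x$ to $\F_t$, and define $\wt e$, $\wt m$ and
$\wt N=\wt eV$ from $\wt x$ as before. Equation (\ref{N}) used only (\ref{chain}), so
\[
 d\wt N=d\wt m\,V-\beta^{-2}\wt x\wt N\,(dy-\wt x\,dt).
\]
Also $d\Lambda=\beta^{-2}\wt x\Lambda\,dy$. In the product the $dy$ terms cancel, and so do the
$dt$ terms:
\[
 \Lambda(t)\wt N(t)=\wt e(0)+\int_0^t\Lambda\,d\wt m\,V .
\]
This is an ordinary Stieltjes integral. Let $\G_t$ be the augmented filtration generated by the
whole path of $y$ and by $\wt x(s)$, $s\le t$. By independence $\wt m$ is a $\G_t$-martingale, and
$\Lambda$ and $V$ are continuous and $\G_t$-adapted. By (B) and the Cauchy--Schwarz inequality,
$\sup_{s\le t}\Lambda(s)|V(s)|$ is integrable. So $\Lambda\wt N$ is a $\G_t$-martingale by (A).
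Since $\Y_t\subset\G_0$,
\[
 E\{\Lambda(t)\wt e(t)\mid\Y_t\}\,V(t)=E\{\wt e(0)\mid\Y_t\}=p(0).
\]
Multiplication by $\Phi(t)$ proves (b).

\medskip
The Markov property of $(x,\psi)$ noted in \cite{Z65} also follows. We have
$\psi(t+h)=\psi(t)\,[V(t)\Phi(t+h)]$. The bracket solves the equation for $\Phi$ restarted from $I$
at time $t$, so it is a function of the increments of $y$ after $t$. Given $\F_t$, the joint law of
these increments and of the future of $x$ depends on the past only through $x(t)$.

\sect{IV}{The equation for $p(t)$}

\noindent
Proof of (c): Since $Q\one=0$, summing the entries of (\ref{zakai}) gives
$d\phi=\beta^{-2}\ox\,\phi\,dy$. As $\phi>0$, It\^o's formula applies and gives
\[
 d(1/\phi)=-\beta^{-2}\,(\ox/\phi)\,(dy-\ox\,dt).
\]
The product rule for $p=\psi\cdot(1/\phi)$ now reads
\[
 dp=pQ\,dt+\beta^{-2}pD\,dy-\beta^{-2}\ox\,p\,(dy-\ox\,dt)-\beta^{-2}\ox\,pD\,dt,
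\]
which is (\ref{wonham}). The proof of the theorem is complete.

\medskip
For constant $\beta$, the identity $\psi D\circ dy=\psi D\,dy+\frac12\psi D^2dt$ and the ordinary
quotient rule give the Stratonovich (Langevin) forms\footnote{In the arXiv text of \cite{Z65}, the
terms with the factor $\frac12$ in (10) and (12), and the last term of (11), are printed with the
opposite sign. The It\^o equation in the example there agrees with the signs given here.}
\begin{align*}
 d\psi&=\psi\,\big(Q-\tfrac12\beta^{-2}D^2\big)\,dt+\beta^{-2}\psi D\circ dy,\\
 dp_j&=(pQ)_j\,dt-\tfrac12\beta^{-2}\Big(a_j^2-\sum_ia_i^2p_i\Big)p_j\,dt
        +\beta^{-2}(a_j-\ox)\,p_j\circ dy .
\end{align*}

\sect{V}{Example: a symmetric two-state signal}

Take $a_1=1$, $a_2=-1$ and $\nu_{12}=\nu_{21}=\nu$. Then $\ox=p_1-p_2$. Subtracting the second
entry of (\ref{wonham}) from the first gives
\[
 d\ox=-2\nu\,\ox\,dt+\beta^{-2}(1-\ox^{\,2})\,(dy-\ox\,dt).
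\]

\sect{VI}{Prediction}

Conditioning first on $\F_t$ and then on $\Y_t$, we obtain for $h\ge0$
\[
 E\{e(t+h)\mid\Y_t\}=p(t)\exp(hQ)=\psi(t)\exp(hQ)/\phi(t).
\]

\sect{VII}{Remarks}

Equation (\ref{wonham}) is due to Wonham \cite{Wonham}, and (\ref{zakai}) to Zakai \cite{Z65}. The
argument of \cite{Z65}, which builds on \cite{Wonham}, applies Bayes' rule to sampled observations
and refines the sampling. It then finds the equation by summing expansions over short intervals.
The innovations proof \cite{FKK} needs a representation theorem for the martingales of the
observation filtration.

The shortest complete proof known to us is the reference probability proof \cite{BC,EAM}; see
\cite{CC} for a recent account. Besides a product rule calculation and a moment bound like ours, it
has three steps:
\begin{itemize}
\item[1.] Girsanov's theorem supplies a measure under which $y$ is pure noise, independent of $x$.
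\item[2.] The Kallianpur--Striebel formula relates conditional expectations under the two measures.
\item[3.] Conditional expectation is moved inside a stochastic integral against $y$. This is
commonly justified by a form of (C) or by martingale representation.
\end{itemize}
Clark's pathwise form \cite{Clark} trades the last step for an ordinary differential equation, but
keeps the Bayes formula. Section~II replaces all three steps by the identity $\Phi V=I$ and one use
of (C), and it takes only the ordinary expectation of a stochastic integral. The likelihood
$\Lambda$ is needed only because it occurs in the statement of (b). Parts (a) and (c) do not depend
on it.

The ingredients are not new. Exponential test functions are paired with an adjoint equation in
Bensoussan's uniqueness proof \cite{Ben}. They are also used, with no change of measure, in the
characteristic function method (see \cite{GK}), which however assumes that the filter has a
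stochastic differential of a given form. Krylov and Zatezalo \cite{KZ} derive the filtering
equations for diffusions directly from the theory of stochastic partial differential equations.
The flow $\Phi$ is a standard object (see \cite{CvH}), and the equation for $V$ is the usual one
for the inverse of a matrix stochastic exponential.

The closest work is that of Kim, Mehta and Meyn \cite{KMM}. For $\beta=1$ the columns of $ZV$ solve
their dual equation with zero control, and the martingale property behind (\ref{key}) is an
instance of the calculation in their Proposition~1. They treat the dual equation as a backward
stochastic differential equation with prescribed terminal value, and reach the filter through an
optimal control problem. Here explicit solutions are run forward from time zero, and the filter is
read off from the fact that the right side of (\ref{key}) does not depend on $f$. We have not found
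this argument in the literature.

The proof depends on inverting $\Phi$, and so on the finiteness of the state space. For a diffusion
signal the equation for $V$ would be a heat equation run in the ill-posed direction, and nothing is
claimed for that case.

\end{document}
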